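# Near-Optimal Norm-Controlled Approximation for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *direct approximation theorem* of E and Wojtowytsch shows that a depth-$L$ ReLU network of path norm one can be approximated to error $\epsilon$ by a network with $O_L(\epsilon^{-2L})$ neurons and no larger path norm, in any input dimension. They asked whether this rate can be improved. We prove that it cannot: the optimal size is $\Theta_L(\epsilon^{-2L})$. If the approximant may have path norm $B$, the exponent stays bounded in $L$ exactly when $B$ is exponential in $L$. For $L\ge2$, no fixed $B$ attains the Monte Carlo exponent $2$. For targets of unlimited depth and every fixed $B$, the optimal size is $(1/\epsilon)^{\Theta(1/\epsilon)}$. Our starting point is the analysis of plug-in models in offline policy evaluation, which gives a version of Maurey's lemma with no dependence on depth. As a consequence, minimum-path-norm interpolation of $n$ points requires $n^{L-o(1)}$ neurons in the worst case.

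## 1 Introduction

Two quantities describe the cost of a neural network. Its *size* governs storage and computation, and its *path norm* governs generalization (Neyshabur et al., 2015). With one hidden layer, both can be controlled at once. By Maurey's sampling argument, a network of path norm one is within $\epsilon$ of a network with $O(\epsilon^{-2})$ neurons and path norm one (Barron, 1993).

E and Wojtowytsch (2020) extended this to $L$ hidden layers. Their approximant is a tree with about $m^L$ neurons, and it satisfies
$$\|\widehat f-f\|_{L^2(\mu)}=O\!\left(\frac{L\,\|f\|_{\rm path}}{\sqrt m}\right),\qquad \|\widehat f\|_{\rm path}\le\|f\|_{\rm path}.$$
The rate is free of the dimension but deteriorates with depth. They left open whether it can be improved, and the survey of E, Ma, Wojtowytsch and Wu (2020, Section 3.4) repeats the question. We answer it for approximants of controlled path norm.

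**The motivation.** The norm bound is what makes an approximation theorem useful for learning. A norm-constrained or norm-penalized estimator competes with networks of small norm, so a small approximant with a large norm says little about it. We therefore ask how many neurons are needed under a given norm budget.

**Plug-in models.** After rescaling, the absolute weights of a network are the transition probabilities of a Markov chain, and the activations satisfy a Bellman-type recursion. Sampling the incoming edges of each neuron then produces an empirical transition model.

Yin, Bai and Wang (2020) showed that adding up the errors of such a model step by step is wasteful. They use two facts: each empirical transition is independent of the values estimated from later steps, and the conditional variances along a trajectory add up to a single total variance. We carry this argument over to networks, where it removes the factor $L$ entirely.

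**Our contribution.**

- We show that any ReLU network of path norm $V$ can be pruned to fan-in $m$ with error $V/\sqrt{m-1}$ and unchanged path norm, whatever its depth (Theorem 3.2).
- We prove that the resulting size $\epsilon^{-2L}$ is optimal among norm-preserving approximants of any architecture and any depth (Theorem 3.5).
- For a norm budget $B$, we show that the exponent is $\Omega(L/\log(2B))$, and that it equals $2+\Theta(B^{-1/(L-1)})$ once $B\ge 11^{L-1}$ (Corollary 3.7).
- For targets of unlimited depth, we show that the optimal size is $(1/\epsilon)^{\Theta(1/\epsilon)}$. It remains $\exp(\epsilon^{-1+o(1)})$ even with a budget polynomial in $1/\epsilon$ (Theorems 3.4 and 3.6).
- We determine the worst-case size of minimum-path-norm interpolants up to logarithmic factors (Theorem 4.1).

**Related work.** Three lines of work are relevant.

**1. Function spaces for deep networks.** The closest result is that of E and Wojtowytsch (2020). Nakhleh and Nowak (2026) study equivalent spaces, including a representer theorem and depth saturation in one dimension. Chen (2024) obtains the Monte Carlo rate in the width under a stronger, Hilbert-type norm. Yu (2025, Theorem VI.3) reports the Monte Carlo exponent at every depth for a multilayer space. We have not compared those hypotheses with ours in detail, but Theorem 3.5 excludes such a rate for the present class under any fixed norm budget. We know of no earlier lower bound for this problem whose exponent grows with depth.

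**2. Path sampling.** The Markov representation of the weights is due to Barron and Klusowski (2018); see also Theisen et al. (2019). Their sparsification bounds grow polynomially with depth. They also involve measures of how widely the path weight is spread, which the path norm does not control.

**3. Planning and nested simulation.** The sampled tree resembles that of Kearns, Mansour and Ng (2002). The total-variance technique used by Yin et al. goes back to Azar, Munos and Kappen (2013). Our upper bound for $B>1$ adapts multilevel Monte Carlo (Giles, 2008), applied to nested expectations by Syed and Wang (2023), and adds an account of its norm. Our depth reduction borrows the penalization method of El Karoui et al. (1997). Goldberg and Chen (2018) prove an analogous $1/\epsilon$ nesting bound for optimal stopping.

## 2 Problem setup and method

Inputs lie in $[-1,1]^d$, and $\sigma(y)=\max(y,0)$. A *network* is a finite weighted directed acyclic graph whose *sources* are the input coordinates and the constant $1$. Every other unit $u$ computes $g_u=\sum_v w_{uv}f_v$ from its predecessors. A hidden unit outputs $f_u=\sigma(g_u)$, and the output unit $o$ returns $f=f_o=g_o$.

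The *size* is the number of hidden units. The *depth* is the largest number of hidden units on a path. The *weight* of a path is the product of its absolute edge weights, and $\|f\|_{\rm path}$ is the total weight of all source-to-output paths.

### 2.1 Approximation problems

For $B\ge1$, let $N(\epsilon,L,B)$ be the least $N$ with the following property. For every $d$, every distribution $\mu$ on $[-1,1]^d$, and every network $f$ of depth at most $L$ with $\|f\|_{\rm path}\le1$, some network $\Phi$ of size at most $N$ satisfies
$$\|\Phi-f\|_{L^2(\mu)}\le\epsilon,\qquad\|\Phi\|_{\rm path}\le B.$$
We allow $L=\infty$. For finite $L$, define the exponent
$$\alpha(L,B)=\limsup_{\epsilon\to0}\frac{\ln N(\epsilon,L,B)}{\ln(1/\epsilon)}.$$
Our lower bounds on $\alpha$ also hold for the limit inferior.

Allowing skip connections does not affect the results. The hard targets can be made strictly layered, so they belong to the unit ball of the space $\mathcal W^L$ of E and Wojtowytsch. Conversely, every element of that ball is an $L^2(\mu)$ limit of networks of path norm at most one.

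### 2.2 Normalization

Delete zero edges and hidden units that lie on no source-to-output path. Let $\nu_u$ be the total weight of paths from the sources to $u$, with $\nu_u=1$ at a source. Replacing $w_{uv}$ by $w_{uv}\nu_v/\nu_u$ divides $f$ by its path norm. We may therefore assume that $\sum_v|w_{uv}|=1$ at every non-source unit, so that all values lie in $[-1,1]$.

Write $\mathbb E_u$ for the expectation over a predecessor $v$ drawn with probability $|w_{uv}|$, and let $s=\operatorname{sign}(w_{uv})$. Then
$$g_u=\mathbb E_u[sf_v].$$
Repeating this draw gives a random path $U_0=o,U_1,\dots,U_\tau$ that ends at a source.

### 2.3 Method: the plug-in network

Fix $m\ge2$. Independently at each non-source unit $u$, draw $m$ predecessors $v_1,\dots,v_m$ and set
$$\widehat w_{uv}=\operatorname{sign}(w_{uv})\,\frac{\#\{i:v_i=v\}}m .$$
The resulting *plug-in network* $\widehat f$ has fan-in at most $m$ and path norm one.

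## 3 Main results for approximation

All proofs are in the appendix. The first step is a decomposition of the plug-in error along the random path.

**Lemma 3.1 (variance decomposition).** *Fix an input $x$ and let $\mathcal V_u=\operatorname{Var}_u(sf_v)$. Then*
$$\mathbb E\big(\widehat f(x)-f(x)\big)^2\le\frac1{m-1}\,\mathbb E\sum_{t<\tau}\mathcal V_{U_t},\qquad \mathbb E\sum_{t<\tau}\mathcal V_{U_t}\le1-f(x)^2 .$$

**Remark.** The activations make the plug-in network biased, so its errors are not martingale differences. The lemma holds because averaging reduces the inherited squared error by its variance across predecessors, and this reduction pays for resampling it.

### 3.1 Approximation with no increase in norm

**Theorem 3.2.** *Let $f$ have path norm $V$. For every $\mu$ and every integer $m\ge2$, some reweighted subnetwork $\widehat f$ has fan-in at most $m$, path norm $V$, and*
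$$\|\widehat f-f\|_{L^2(\mu)}\le V/\sqrt{m-1}.$$
*In particular, $N(\epsilon,L,1)\le2(3/\epsilon^2)^L$ for $\epsilon\le1$.*

The fan-in is the same as in Maurey's lemma for one layer. Theorem 3.5 will show that the exponent $2L$ in the size is necessary.

### 3.2 Approximation with a larger norm budget

Let $\mathsf D(a,b)=\sum_i2^i\binom ai\binom bi$ denote the Delannoy numbers.

**Theorem 3.3.** *Let $J\ge1$ be an integer with $\mathsf D(L-1,J-1)\le B$. Then for $\epsilon\le1$,*
$$N(\epsilon,L,B)\le C_{L,J}\;\epsilon^{-2-2(L-1)/J}.$$
*The approximant has depth at most $L$.*

### 3.3 Approximation at unlimited depth

**Theorem 3.4.** *Let $\epsilon\le1$. Every network of path norm at most one is uniformly within $\epsilon$ of a network of path norm at most one and depth at most $80/\epsilon$. Consequently,*
$$N(\epsilon,\infty,1)\le2(6/\epsilon^2)^{160/\epsilon}.$$

### 3.4 Lower bounds

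The next theorem is our main result. Part 1 answers the question of E and Wojtowytsch.

**Theorem 3.5 (fixed depth).** *Let $L\ge1$ and $B\ge1$.*

1. *If $(L-1)B<L$, and in particular if $B=1$, then $N(\epsilon,L,B)\ge c_{L,B}\,\epsilon^{-2L}$ for all small $\epsilon$.*
2. *If $L\ge2$, then for every $B$,*
$$\alpha(L,B)\ge\max\left\{2+B^{-1/(L-1)},\ \frac{L-1}{e\ln(eB)}\right\}.$$

*The hard instances have dimension $\lceil L^2/\epsilon^2\rceil^L+L$.*

**Theorem 3.6 (unlimited depth).**

1. *There is an absolute constant $c>0$ such that, for fixed $B$ and all small $\epsilon$, $\ \ln N(\epsilon,\infty,B)\ge \frac{c}{B\epsilon}\ln\frac1\epsilon$.*
2. *If $B=B(\epsilon)$ satisfies $\ln B=o(\ln^2(1/\epsilon))$, then $\ln N(\epsilon,\infty,B)\ge\epsilon^{-1+o(1)}$.*

**On optimality.** The upper and lower bounds match in the following senses.

**Corollary 3.7.**

1. *$N(\epsilon,L,1)=\Theta_L(\epsilon^{-2L})$.*
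2. *For a sequence of budgets $B_L$, the exponents $\alpha(L,B_L)$ are bounded if and only if $\liminf_L(\ln B_L)/L>0$.*
3. *If $L\ge2$ and $B\ge11^{L-1}$, then $B^{-1/(L-1)}\le\alpha(L,B)-2\le22B^{-1/(L-1)}$.*
4. *For fixed $B$, $\ \ln N(\epsilon,\infty,B)=\Theta_B(\epsilon^{-1}\ln(1/\epsilon))$.*

For intermediate budgets, our two bounds on $\alpha$ can differ by a factor $O(\log L)$. We do not close this gap.

## 4 Main results for learning

Networks of small path norm generalize, so a small-norm interpolant of a sample is also a good approximant. The lower bound therefore applies to the output of norm-minimizing learning rules.

**Theorem 4.1.** *Fix $L\ge1$.*

1. *If $n$ labelled points can be interpolated at depth at most $L$, then some interpolant of minimum path norm at that depth has size at most $2(n+1)^L$.*
2. *For all large $n$, there are $n$ labelled points for which every such minimum-norm interpolant has size at least $c_L(n/\ln^4n)^L$.*

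Table 1: Number of neurons needed for targets of path norm one.

| Analysis | Target depth | Norm budget | Size |
|---|---|---|---|
| E and Wojtowytsch (2020) | $L$ | $1$ | at most $(CL/\epsilon)^{2L}$ |
| Theorem 3.2 | $L$ | $1$ | at most $(C/\epsilon)^{2L}$ |
| Theorem 3.5 | $L$ | $1$ | at least $c_L\epsilon^{-2L}$ |
| Theorems 3.3, 3.5 | $L\ge2$ | $B\ge11^{L-1}$ | $\epsilon^{-2-\Theta(B^{-1/(L-1)})}$ |
| Theorems 3.4, 3.6 | unlimited | constant | $(1/\epsilon)^{\Theta(1/\epsilon)}$ |
| Theorems 3.4, 3.6 | unlimited | $\operatorname{poly}(1/\epsilon)$ | $\exp(\epsilon^{-1+o(1)})$ |

**Comparison with weight decay.** Under weight decay, $O(n^2)$ neurons per layer suffice for an optimal solution (Jacot et al., 2022; Shenouda et al., 2024). Theorem 4.1 shows that the path norm admits no representer theorem of that kind: the degree of the polynomial must grow with depth.

## 5 Proof overview

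Lemma 3.1 follows by conditioning on the subnetworks that feed a unit, applying a one-step variance inequality, and telescoping. It gives Theorem 3.2 and starts the induction for Theorem 3.3. For Theorem 3.4, we bound how negative each pre-activation can be. These bounds sum to at most two in expectation along the random path, so only $O(1/\epsilon)$ activations per path need to be kept.

For the lower bounds, the target is a wide averaging tree. We hide a weak signal behind random signs at chosen levels and add much larger noise just below those levels. An accurate approximant must have a gradient that correlates with the signs. A small set of children carries little of this correlation, so the approximant's path weight must spread over many children at each chosen level.

With budget one, almost all of the weight must spread at every level, and the branching factors multiply to $\epsilon^{-2L}$. With a larger budget, different parts of the weight can serve different choices of levels. Counting those choices gives the trade-off. At unlimited depth we use the same principle, and Theorem 3.2 converts a bound on neurons into a bound on the inputs that are read.

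## 6 Discussion

**The efficiency of plug-in approximation.** Independent sampling at each neuron looks wasteful. Nevertheless, no sharing of neurons, added depth or change of architecture improves its dependence on $\epsilon$ unless the path norm increases.

**The role of dimension.** Our results concern dimension-free rates, as do the theorems of Barron and of E and Wojtowytsch. The hard instances have at least as many inputs as the neuron counts that they force, up to constants. We do not rule out better exponents in bounds that carry a factor polynomial in $d$.

## 7 Conclusion

The depth-dependent exponent in the direct approximation theorem is optimal. A bounded exponent can be bought only with a path norm exponential in the depth. The exact exponent for intermediate budgets remains open.

## References

- Azar, Munos and Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
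- Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
- Barron and Klusowski (2018). Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.
- Chen (2024). Neural Hilbert ladders: multi-layer neural networks in function space. *JMLR*.
- E, Ma, Wojtowytsch and Wu (2020). Towards a mathematical understanding of neural network-based machine learning. arXiv:2009.10713.
- E and Wojtowytsch (2020). On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623.
- El Karoui, Kapoudjian, Pardoux, Peng and Quenez (1997). Reflected solutions of backward SDE's, and related obstacle problems for PDE's. *Ann. Probab.*
- Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Gill and Levit (1995). Applications of the van Trees inequality. *Bernoulli*.
- Goldberg and Chen (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
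- Jacot, Golikov, Hongler and Gabriel (2022). Feature learning in $L_2$-regularized DNNs. *NeurIPS*.
- Kearns, Mansour and Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- Nakhleh and Nowak (2026). Deep neural variation spaces. arXiv:2607.05546.
- Neyshabur, Tomioka and Srebro (2015). Norm-based capacity control in neural networks. *COLT*.
- Shenouda, Parhi, Lee and Nowak (2024). Variation spaces for multi-output neural networks. *JMLR*.
- Srebro, Sridharan and Tewari (2010). Smoothness, low noise and fast rates. *NeurIPS*.
- Syed and Wang (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.
- Theisen, Klusowski, Wang, Keskar, Xiong and Socher (2019). Global capacity measures for deep ReLU networks via path sampling. arXiv:1910.10245.
- Yin, Bai and Wang (2020). Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. arXiv:2007.03760.
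- Yu (2025). The mathematical theory of double descent as shrinkage, not overfitting. arXiv:2503.02129.

# Appendix

## A Technical lemmas

The first lemma uses the density familiar from the van Trees inequality (Gill and Levit, 1995).

**Lemma A.1.** *Let $\zeta$ have density $\cos^2(\pi t/2)$ on $[-1,1]$, and let $\psi(t)=\pi\tan(\pi t/2)$. Then $\mathbb E\psi(\zeta)=0$, $\ \mathbb E\psi(\zeta)^2=\pi^2$, and $\mathbb EG'(\zeta)=\mathbb E[\psi(\zeta)G(\zeta)]$ for all $G\in C^1$.*

*Proof.* The density vanishes at $\pm1$ and has logarithmic derivative $-\psi$, so integration by parts gives the first and third claims. The second moment is $\pi^2\int_{-1}^1\sin^2(\pi t/2)\,dt=\pi^2$. ∎

**Lemma A.2.** *Let $p$ be a measure of mass at most $B$ supported on at most $W$ points. Suppose that $0\le\phi\le1$ and $\sum_\omega p(\omega)\phi(\omega)\ge\theta>\theta'>0$. Then some $\omega$ has $p(\omega)\ge\theta'/W$ and $\phi(\omega)\ge(\theta-\theta')/B$.*

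*Proof.* Points of mass below $\theta'/W$ contribute at most $\theta'$. Average over the others. ∎

**Lemma A.3 (E and Wojtowytsch, 2020).** *On any $n$ points of $[-1,1]^d$, strictly layered networks of depth $L$ and path norm at most one have Rademacher complexity at most $2^L\sqrt{2\ln(2d+2)/n}$.*

Skip connections cost at most another factor of two. Indeed, a hidden value can be carried through identity ReLUs, and a source can be carried as $\sigma(x)-\sigma(-x)$.

**Lemma A.4 (Srebro, Sridharan and Tewari, 2010, special case of Theorem 1).** *Consider a class of $[-1,1]$-valued functions with worst-case Rademacher complexity $\mathcal R_n$, and $n$ i.i.d. examples with labels in $[-1,1]$. With probability at least $1/2$, every interpolant in the class has expected squared loss at most $C(\mathcal R_n^2\ln^3n+1/n)$, where $C$ is absolute.*

## B Proof of the plug-in bound: Lemma 3.1 and Theorem 3.2

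Let $\Delta_v=\widehat f_v-f_v$, which is zero at sources. The graph is acyclic, so the draws at $u$ are independent of the values $\widehat f_v$ of its predecessors. Conditionally on those values,
$$\mathbb E(\widehat g_u-g_u)^2=\big(\mathbb E_u[s\Delta_v]\big)^2+\frac1m\operatorname{Var}_u(sf_v+s\Delta_v).$$
The inequality $(a+b)^2\le\frac m{m-1}a^2+mb^2$ bounds the right side by
$$\big(\mathbb E_u[s\Delta_v]\big)^2+\operatorname{Var}_u(s\Delta_v)+\frac{\mathcal V_u}{m-1}=\mathbb E_u[\Delta_v^2]+\frac{\mathcal V_u}{m-1}.$$
Also $|\Delta_u|\le|\widehat g_u-g_u|$. Taking expectations and iterating from the output proves the first inequality of the lemma.

For the second, $|f_u|\le|g_u|$ gives
$$\mathcal V_u=\mathbb E_u[f_v^2]-g_u^2\le\mathbb E_u[f_v^2]-f_u^2 .$$
Along the random path this telescopes to $\mathbb Ef_{U_\tau}^2-f(x)^2\le1-f(x)^2$.

For Theorem 3.2, integrate over $\mu$, choose a realization no worse than the average, and rescale by $V$. At depth $L$, at most $m+\dots+m^L\le2m^L$ hidden units remain connected to the output. Take $m=1+\lceil\epsilon^{-2}\rceil\le3/\epsilon^2$. ∎

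## C Proof of the upper bound with a norm budget: Theorem 3.3

Fix an integer $M\ge2$. We prove the following by induction on $h\ge1$. For every normalized network $g$ of depth at most $h$ and every $1\le j\le J$, there is a random network $\widehat g_j$ of depth at most $h$ with
$$\sup_x\mathbb E(\widehat g_j-g)^2\le C_hM^{-j},\qquad \text{size}\le C_hM^{j+h-1},\qquad\|\widehat g_j\|_{\rm path}\le \nu_h(j):=\mathsf D(h-1,j-1).$$
Here $C_h\ge1$ depends only on $h$ and $J$. For $h=1$, use Lemma 3.1 with $m=M^j$.

For $h\ge2$, write $g=\mathbb E_o[sf_v]$ and set $\widehat f_{v,0}=0$. For $i\ge1$, set $\widehat f_{v,i}=f_v$ if $v$ is a source. Otherwise set $\widehat f_{v,i}=\sigma(\widehat g_{v,i})$, where $\widehat g_{v,i}$ comes from the induction hypothesis. Let $Y_i$ be the average of $M^{j-i+1}$ independent copies of $s(\widehat f_{v,i}-\widehat f_{v,i-1})$, each with a fresh draw of $v$. Take the $Y_i$ independent and put $\widehat g_j=\sum_{i=1}^jY_i$.

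*Error.* The means telescope, so the squared bias is at most $C_{h-1}M^{-j}$. Each copy in $Y_i$ has second moment at most $4C_{h-1}M^{-(i-1)}$. The total variance is therefore at most $4JC_{h-1}M^{-j}$.

*Size.* The size is at most $\sum_iM^{j-i+1}\cdot2(1+C_{h-1}M^{i+h-2})\le4JC_{h-1}M^{j+h-1}$.

*Norm.* With $\nu_{h-1}(0)=0$, the path norm is at most $\sum_{i\le j}(\nu_{h-1}(i)+\nu_{h-1}(i-1))$. This equals $\nu_h(j)$ by the recurrence $\mathsf D(a,b)=\mathsf D(a,b-1)+\mathsf D(a-1,b)+\mathsf D(a-1,b-1)$.

Finally, take $h=L$, $j=J$ and $M=\max\{2,\lceil(C_L/\epsilon^2)^{1/J}\rceil\}$, and choose a good realization. ∎

## D Proof of depth reduction: Theorem 3.4

Fix a normalized network and $\delta>0$.

**Step 1: a budget along the path.** Call a step of the random path a *flip* if it has negative sign and leads to a hidden unit. Let $a_u$ be the probability that the path from $u$ has no flip. Then
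$$a_u=\mathbb P_u(v\text{ source})+\mathbb E_u[a_v;\ v\text{ hidden},\,s=1].$$
Define
$$e_u=\mathbb P_u(v\text{ source})+\mathbb E_u[a_v;\ v\text{ hidden},\,s=-1].$$
The two terms of $e_u$ are the probabilities that the next step is the last step and that it is the last flip. Each event occurs at most once on a path, so $\mathbb E\sum_{t<\tau}e_{U_t}\le2$.

**Step 2: weakening the activations.** Put $\lambda_u=e_u/(e_u+\delta)$. Define $h_v=f_v$ at sources, $k_u=\mathbb E_u[sh_v]$ at all other units, and
$$h_u=(1-\lambda_u)k_u+\lambda_u\sigma(k_u)$$
at hidden units. We claim that every hidden unit satisfies
$$-\delta\le h_u\le a_u+\delta,\qquad|h_u-f_u|\le\delta.$$
If this holds for the hidden predecessors of $u$, then $-e_u-\delta\le k_u\le a_u+\delta$ and $|k_u-g_u|\le\delta$. When $k_u\ge0$, we have $h_u=\sigma(k_u)$ and both claims follow. When $k_u<0$, we have $\max(k_u,-\delta)\le h_u\le0$, and hence
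$$0\le f_u-h_u=\max(-h_u,\ g_u-h_u)\le\delta.$$
This proves the claim. In particular, $|k_u-g_u|\le\delta$ at every non-source unit, including the output.

**Step 3: truncation.** Suppose that every network of path norm at most one has a uniform $\rho$-approximation of path norm at most one and depth at most $H$. Let $k_u^0$ be such an approximation of $g_u$. For $j\ge1$, define
$$k_u^j=\mathbb E_u[sh_v^j],\qquad h_u^j=(1-\lambda_u)k_u^j+\lambda_u\sigma(k_u^{j-1}),$$
with the sources unchanged. Unrolling the linear terms expresses $k_u^j$ as a combination of sources and units $\sigma(k_v^{j-1})$, with absolute coefficients summing to at most one. Thus $k_u^j$ has path norm at most one and depth at most $H+j$.

Mark each hidden unit $v$ of the path independently with probability $\lambda_v$. Induction on $j$ and on the graph gives
$$|k_u^j-k_u|\le(\rho+\delta)\,\mathbb P_u(\text{at least $j$ units after $u$ are marked}).$$
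Since $\lambda_v\le e_v/\delta$, Step 1 and Markov's inequality give
$$|k_o^j-f|\le\delta+\frac{2(\rho+\delta)}{\delta j}.$$
For $\delta=\rho/4$ and $j=40/\rho$, the right side is $\rho/2$.

**Step 4: iteration.** The zero network gives $\rho=1$ with $H=0$. Repeating Step 3 gives error $2^{-i}$ at depth $40(2^i-1)$, and hence error $\epsilon$ at depth at most $80/\epsilon$. For the size bound, apply this with error $\epsilon/2$, and then apply Theorem 3.2 with $m=1+\lceil4/\epsilon^2\rceil$. ∎

## E Proof of the lower bound at fixed depth: Theorem 3.5

### E.1 The hard network

Take the complete $q$-ary tree with root $o$ at level $0$ and leaves at level $L$. Write $\omega_l$ for the ancestor of a leaf $\omega$ at level $l$. The inputs are one coordinate $x_\omega$ per leaf, together with offsets $z_0,\dots,z_{L-1}$. Define
$$g_\omega=x_\omega,\qquad g_u=\frac1q\sum_{v\text{ child of }u}\sigma(g_v)-\eta z_l\quad(u\text{ at level }l<L),\qquad F_{L,q,\eta}=\frac{g_o}{1+L\eta}.$$
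This network has depth $L$ and path norm one. We only use offsets $z_l\ge0$, so identity ReLUs make it strictly layered at no cost in norm.

Given an approximant $\Phi$ of path norm at most $B$, let $p(\omega)$ be the total weight of the paths **of $\Phi$** that start at $x_\omega$. For a node $u$ of the tree, let $p(u)$ be the sum of $p(\omega)$ over the leaves below $u$. Then $p(o)\le B$, and $\Phi$ is $p(\omega)$-Lipschitz in $x_\omega$.

### E.2 Path weight must spread

Fix an integer $J\ge1$. A *test* is a pair $(T,a)$, where $\emptyset\ne T\subseteq\{1,\dots,L\}$ and $a=(a_0,\dots,a_{L-1})$ is a vector of nonnegative integers. We require that $|a|:=\sum_la_l\le J$, and that $a_l=0$ unless $l\in T\cup\{0\}$.

**Lemma E.1.** *Fix $L,B,J$ and $\beta\in(0,1/2)$. There are constants $c,\Lambda>0$ with the following property. For $\epsilon\le c$, put*
$$M=(c/\epsilon)^{2/J},\qquad\eta=\beta/(2L),\qquad q=\lceil L^2/\epsilon^2\rceil .$$
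*Then there is a distribution $\mu$ such that the following holds for every $\Phi$ of size $N$ and path norm at most $B$ with $\|\Phi-F_{L,q,\eta}\|_{L^2(\mu)}\le\epsilon$.*

*There is a set $A$ of at most $\Lambda^2(N+1)$ leaves such that, for every test $(T,a)$, the leaves that pass it have total $p$-mass at least $(1-\beta)2^{1-|T|}$. Here $\omega$ passes if*

- *$p(\omega_{l+1})\le M^{-a_l}p(\omega_l)$ for all $l<L$, and*
- *$\omega\in A$ in case $L\in T$.*

*Proof.* Let $Q$ be the number of tests, and set
$$\Lambda=54LB2^L/\beta,\qquad c=\eta\Lambda^{-L-1}/(\sqrt Q+2).$$

**Step 1: the distribution of a test.** Call a level $l<L$ *noisy* if $l\in T\cup\{0\}$. Put $r_0=\eta\Lambda^{-L}M^{-J/2}$. Let $r_{l+1}=\Lambda M^{a_l/2}r_l$ at noisy levels, and $r_{l+1}=r_l$ otherwise. Then $r_L\le\eta$.

Give each node $u$ at a level in $T$ an independent uniform sign $\xi_u$, and set $\xi_u=1$ elsewhere. Give every node an independent variable $\zeta_u$ as in Lemma A.1. Set $y_o=r_0(\frac12+\frac14\zeta_o)$. For a child $v$ of a node $u$ at level $l$, set
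$$y_v=\begin{cases}\xi_uy_u+r_{l+1}(\frac12+\frac14\zeta_v)&\text{if $l$ is noisy},\\ y_u&\text{otherwise.}\end{cases}$$
Since $\Lambda\ge4$, we have $y_u\in[0,r_l]$ at level $l$.

Let $\gamma_l=2^{-|T\cap(l,L]|}$. The input is $x_\omega=\xi_\omega y_\omega$, with $z_l=\gamma_lr_{l+1}/(2\eta)$ at noisy levels and $z_l=0$ otherwise. Let $\mu$ be the uniform mixture of these distributions over all tests. From now on, expectations refer to one fixed test.

Let $u$ be at level $l<L$. Given $(\xi_u,y_u)$, the variables $\sigma(\gamma_{l+1}\xi_vy_v)$ of its children are i.i.d. in $[0,1]$, with mean $\gamma_l\xi_uy_u+\eta z_l$. Induction from the leaves therefore gives
$$\|g_u-\gamma_l\xi_uy_u\|_2\le(L-l)/\sqrt q.$$
Hence $\|F_{L,q,\eta}-\gamma y_o\|_2\le\epsilon$, where $\gamma=2^{-|T|}/(1+\beta/2)$.

Replace each ReLU of $\Phi$ by a softplus sharp enough to change $\Phi$ by at most $\epsilon$ uniformly. The weights are unchanged, and the activations are now smooth with derivatives in $[0,1]$. Each test has probability $1/Q$ under $\mu$, so
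$$\|\Phi-\gamma y_o\|_2\le(\sqrt Q+2)\epsilon=r_0/\Lambda.\tag{1}$$

**Step 2: signed influences.** Let $S_\omega=\prod_{l=0}^L\xi_{\omega_l}$, and define
$$I(\omega)=\mathbb E\Big[S_\omega\frac{\partial\Phi}{\partial x_\omega}\Big],\qquad I(u)=\sum_{\omega\text{ below }u}I(\omega).$$
The partial derivative is a sum of signed path weights, each multiplied by a number in $[0,1]$. It therefore lies in a fixed interval of length $p(\omega)$. Since $T\neq\emptyset$, the sign $S_\omega$ has mean zero, and so
$$|I(\omega)|\le p(\omega)/2.\tag{2}$$

Let $R_v$ be the product of the signs of the strict ancestors of $v$. Suppose that $v$, at level $k$, is the root or a child of a node at a noisy level. For $\omega$ below $v$, we have $\partial x_\omega/\partial\zeta_v=r_kR_vS_\omega/4$. Lemma A.1 then gives
$$I(v)=\frac4{r_k}\,\mathbb E[R_v\psi(\zeta_v)\Phi].\tag{3}$$
At the root, (1), (3) and $\mathbb E[\zeta\psi(\zeta)]=1$ imply
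$$I(o)\ge\gamma-4\pi/\Lambda.\tag{4}$$

**Step 3: heavy children have little influence.** Let $u$ be at a noisy level $l$. Call a child $v$ *heavy* if $p(v)>M^{-a_l}p(u)$. There are at most $M^{a_l}$ heavy children. Put
$$Z=\sum_{v\text{ heavy child of }u}\operatorname{sign}(I(v))\,\psi(\zeta_v).$$
Then $\mathbb EZ=0$ and $\|Z\|_2\le\pi M^{a_l/2}$. By (3),
$$\sum_{v\text{ heavy child of }u}|I(v)|=\frac4{r_{l+1}}\,\mathbb E[R_u\xi_uZ\Phi].$$

Suppose that $l\in T$. Reversing $\xi_u$, with all other signs and noises fixed, moves each input below $u$ by $2y_u\le2r_l$ and leaves the other inputs unchanged. Thus $|\mathbb E_{\xi_u}[\xi_u\Phi]|\le r_lp(u)$, and the sum is at most $4\pi p(u)/\Lambda$.

Suppose that $l=0$. Then $Z$ is independent of $y_o$, so we may replace $\Phi$ by $\Phi-\gamma y_o$. By (1), the sum is at most $4\pi/\Lambda^2$.

Summing over all nodes at noisy levels gives
$$\sum_{v\text{ heavy}}|I(v)|\le4\pi LB/\Lambda.\tag{5}$$

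**Step 4: each unit accounts for few leaves.** Let $j$ range over the $N+1$ non-source units of $\Phi$. Let $w_{j\omega}$ be the weight of the edge from $x_\omega$ to $j$, and put $W_j=\sum_\omega|w_{j\omega}|$. Let $O_j$ be the total weight of paths from $j$ to the output, with $O_j=1$ for the output itself. Then $\sum_jO_jW_j\le B$. Define
$$A=\{\omega:|w_{j\omega}|>W_j/\Lambda^2\text{ for some }j\}.$$
This set does not depend on the test, and $|A|\le\Lambda^2(N+1)$.

By the chain rule, $\partial\Phi/\partial x_\omega=\sum_jw_{j\omega}G_j$ with $|G_j|\le O_j$. If $L\in T$, the signs $S_\omega$ are orthonormal. In that case,
$$\sum_{\omega\notin A}|I(\omega)|=\sum_j\mathbb E\Big[G_j\sum_{\omega\notin A}\operatorname{sign}(I(\omega))\,w_{j\omega}S_\omega\Big]\le\sum_jO_j\Big(\sum_{\omega\notin A}w_{j\omega}^2\Big)^{1/2}\le\frac B\Lambda.\tag{6}$$

**Step 5: combining the bounds.** The leaves whose path from the root contains a heavy node are partitioned by the first such node. By (5), their influences sum to at most $4\pi LB/\Lambda$. Any other leaf that fails the test lies outside $A$, and this can happen only when $L\in T$. From (2), (4) and (6),
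$$\tfrac12\,p(\text{passing leaves})\ge\gamma-\frac{4\pi+4\pi LB+B}\Lambda\ge\Big(1-\frac\beta2\Big)2^{-|T|}-\frac\beta2\,2^{-L}\ge(1-\beta)2^{-|T|}.\qquad∎$$

### E.3 Proof of part 1

Take $J=1$, and choose $\beta$ so that $c_0=L(1-\beta)-(L-1)B>0$. We use $L$ tests. For each $1\le l<L$, take $T=\{l\}$ with $a_l=1$. For the last test, take $T=\{L\}$ with $a_0=1$.

Each test is passed by mass at least $1-\beta$, out of a total of at most $B$. The leaves that pass all $L$ tests therefore have mass at least $c_0$. Each of them lies in $A$ and satisfies $p(\omega)\le BM^{-L}$. Hence
$$\Lambda^2(N+1)\ge|A|\ge\frac{c_0}BM^L=\frac{c_0}B\Big(\frac c\epsilon\Big)^{2L}.\qquad∎$$

### E.4 Proof of part 2

Put $K=L-1$. Consider a family of tests that all have $L\in T$ and $|T|=k+1$. Let $\phi(\omega)$ be the fraction of the family that $\omega$ passes. By Lemma E.1, and Lemma A.2 applied on $A$, some leaf satisfies
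$$p(\omega)\ge\frac{\beta2^{-k}}{\Lambda^2(N+1)},\qquad\phi(\omega)\ge\frac{(1-2\beta)2^{-k}}B.\tag{7}$$
Let $b$ be the coordinatewise maximum of the vectors $a$ in the tests of the family that this leaf passes. Then $p(\omega)\le BM^{-|b|}$, so
$$N+1\ge c'M^{|b|}=c'(c/\epsilon)^{2|b|/J},\tag{8}$$
where $c'>0$ does not depend on $\epsilon$. We bound $|b|$ for two families.

*First family.* Take $T=\{1,\dots,L\}$, so that $k=K$, and take all $a$ with $|a|=J$. There are $\binom{J+K}K\ge J^K/K!$ such vectors. The map $a\mapsto b-a$ shows that at most $\binom{|b|-J+K}K$ of them satisfy $a\le b$. Thus $\phi(\omega)\le((|b|-J+K)/J)^K$, and (7) gives
$$\frac{2|b|}J\ge2+\Big(\frac{1-2\beta}B\Big)^{1/K}-\frac{2K}J.$$
By (8), the right side is a lower bound on the exponent. Letting $J\to\infty$ and $\beta\to0$ gives $\alpha\ge2+B^{-1/K}$.

*Second family.* Let $k=\lfloor\ln(eB)\rfloor$, so that $B^{-1/k}\ge1/e$. If $k>K$, the second claimed bound is below one and there is nothing to prove. Otherwise take $J=k$. For each $k$-subset $T'$ of $\{1,\dots,K\}$, use the test $(T'\cup\{L\},\mathbf 1_{T'})$. Then $\phi(\omega)\le\binom{|b|}k/\binom Kk\le(|b|/K)^k$, and (7) gives
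$$\frac{2|b|}J\ge\frac Kk\Big(\frac{1-2\beta}B\Big)^{1/k}.$$
Using (8) and letting $\beta\to0$ gives $\alpha\ge K/(e\ln(eB))$. ∎

## F Proof of the lower bound at unlimited depth: Theorem 3.6

Both parts use the network of Section E.1 with $\eta=1/L$, so that $F=g_o/2$. Suppose that an $\epsilon$-approximant has size $N$ and path norm at most $B$. By Theorem 3.2, we may replace it by a network $\Phi$ with path norm at most $B$, error at most $2\epsilon$, and at most
$$W=(N+1)(2+B^2/\epsilon^2)$$
edges. At most $W$ leaves then have $p(\omega)>0$.

### F.1 Fixed budgets

Let $L=\lfloor1/(48\epsilon)\rfloor$, and assume that $L>16B$. Define $\mu$ as follows.

1. Draw $l\in\{1,\dots,L-1\}$ and $b\in\{0,1\}$ uniformly. Set $z_l=1$ and all other offsets to zero.
2. Give each node $u$ at level $l$ a parameter $\theta_u$. If $b=0$, then $\theta_u=\eta$. If $b=1$, the $\theta_u$ are independent and uniform on $\{0,2\eta\}$.
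3. Give each child of $u$ an independent Bernoulli$(\theta_u)$ value, and copy it to all leaves below that child.

For large $q$, the law of large numbers gives $\|F-b\eta/4\|_2\le\epsilon$. Therefore
$$\operatorname{avg}_l\big(\mathbb E[\Phi\mid l,b=1]-\mathbb E[\Phi\mid l,b=0]\big)\ge\eta/4-6\epsilon\ge\eta/8.\tag{9}$$

To bound the left side, fix $l$ and switch the independent subtrees at level $l$ from $b=0$ to $b=1$ one at a time. When switching $u$, condition on the other subtrees. Write $\Psi(Y)$ for the value of $\Phi$ when $Y$ is the set of children of $u$ with value one.

Independently place each child in $Y$ with probability $\eta$, in $Y'$ with probability $\eta$, and otherwise in neither. The switch changes the expectation by
$$\tfrac12\,\mathbb E\big[\Psi(\emptyset)+\Psi(Y\cup Y')-\Psi(Y)-\Psi(Y')\big].$$
Pairing the four terms in either of two ways bounds this by $\mathbb E\min\{p(Y),p(Y')\}$.

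Let $\kappa=16B\eta<1$. Call a child $v$ *light* if $p(v)\le\kappa p(u)$. The other children form a set $H$ with $|H|\le1/\kappa$, and
$$\min\{p(Y),p(Y')\}\le p(Y\setminus H)+p(Y'\setminus H)+\sum_{v\ne v'\in H}p(v)\,\mathbf 1[v\in Y,\ v'\in Y'].$$
The expectation is at most $2\eta\,p(\text{light children})+\eta^2p(u)/\kappa$. The second terms sum to at most $\eta/16$ over the level.

Let $\phi(\omega)$ be the fraction of $l\in\{1,\dots,L-1\}$ for which $\omega_{l+1}$ is light. Then (9) gives $\sum_\omega p(\omega)\phi(\omega)\ge1/32$. By Lemma A.2, some leaf satisfies
$$\frac1{64W}\le p(\omega)\le B\kappa^{(L-1)/(64B)}.$$
Thus $\ln(64BW)\ge\frac{L-1}{64B}\ln\frac L{16B}$, which proves part 1. ∎

### F.2 Growing budgets

Let
$$k=\lceil\sqrt{\log_2(8B)}\rceil,\qquad R=\lfloor4^{-k}/(32\epsilon)\rfloor,\qquad L=2R,\qquad q=2.$$
By assumption $k=o(\ln(1/\epsilon))$, so $R=\epsilon^{-1+o(1)}\ge k$ for small $\epsilon$.

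The distribution uses XOR secret sharing. Draw a uniform $k$-subset $T$ of $\{0,\dots,R-1\}$ and a uniform root bit $b$. A node $u$ at level $2t$ with bit $b_u$ passes bits to its four grandchildren as follows.

- If $t\notin T$, all four receive $b_u$.
- If $t\in T$, draw bits $(a,a')$ uniformly subject to $a\oplus a'=b_u$. The children of the first child receive $(a,1-a')$, and those of the second receive $(1-a,a')$.

Set $x_\omega=\eta b_\omega$ and $\rho_t=\eta4^{-|T\cap[t,R)|}$. Put $z_{2t+1}=\rho_{t+1}/(2\eta)$ for $t\in T$, and set all other offsets to zero.

By induction from the leaves, $g_u=\rho_tb_u$ at level $2t$. Indeed, for $t\in T$ the two children of $u$ have pre-activations $\pm\rho_{t+1}(a-a')/2$. Hence $F=\eta4^{-k}b/2$, and
$$\operatorname{avg}_T\big(\mathbb E[\Phi\mid T,b=1]-\mathbb E[\Phi\mid T,b=0]\big)\ge\eta4^{-k}/2-4\epsilon\ge\eta4^{-k}/4.\tag{10}$$

At every node $u$ of even level below $L$, pair the first grandchild with the third, and the second with the fourth. Call the pair of smaller $p$-mass *light*, breaking ties arbitrarily. Its members have mass at most $p(u)/2$.

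When $t\in T$, one pair is determined by $a$ and the other by $a'$. We may generate them by drawing the bit of the non-light pair uniformly and solving for the other. Under this coupling, changing $b$ changes only leaves that lie below a light pair for every $t\in T$. Each such input changes by $\eta$.

Let $\ell(\omega)$ count the light pairs on the path to $\omega$. A random $T$ makes $\omega$ change with probability at most $(\ell(\omega)/R)^k$. So (10) implies
$$\sum_\omega p(\omega)\big(\ell(\omega)/R\big)^k\ge4^{-k}/4.$$
By Lemma A.2, some leaf has $p(\omega)\ge4^{-k}/(8W)$ and $\ell(\omega)\ge\frac R4(8B)^{-1/k}\ge R2^{-k-2}$. Since $p(\omega)\le B2^{-\ell(\omega)}$,
$$\log_2(8B4^kW)\ge R2^{-k-2}=\epsilon^{-1+o(1)}.$$
The left side is $\log_2(N+1)+o(\ln^2(1/\epsilon))$, which proves part 2. ∎

## G Proofs of Corollary 3.7 and Theorem 4.1

**Corollary 3.7.** Parts 1 and 4 combine the stated upper and lower bounds. For the rest, put $K=L-1$. Vandermonde's identity and the binomial theorem give
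$$\mathsf D(K,j)\le2^{\min(K,j)}\binom{K+j}K,\qquad\mathsf D(K,j)\le(2K+1)^j.$$

In part 2, necessity follows from Theorem 3.5. For sufficiency, take $J=1+\lfloor\theta K\rfloor$ with $0<\theta<1$. Then $\ln\mathsf D(K,J-1)\le\theta K\ln(2e(1+1/\theta))$. For a small fixed $\theta$, this is at most $\ln B_L$ for all large $L$. Theorem 3.3 then gives $\alpha\le2+2/\theta$.

In part 3, the lower bound is Theorem 3.5. For the upper bound, take $J=1+\lfloor K(B^{1/K}/(2e)-1)\rfloor$. Then $\mathsf D(K,J-1)\le(2e(K+J-1)/K)^K\le B$. Since $B^{1/K}\ge4e$, we have $J\ge KB^{1/K}/(4e)$, and so $\alpha-2\le8eB^{-1/K}$.

The second bound on $\mathsf D$ allows $J=1+\lfloor\ln B/\ln(2K+1)\rfloor$ for any $B$. This gives the $O(\log L)$ gap mentioned after the corollary. ∎

**Theorem 4.1.** For part 1, normalize an interpolant. At each unit, the vector of pre-activations on the $n$ points is a convex combination of signed predecessor vectors in $\mathbb R^n$. By Carathéodory's theorem, $n+1$ predecessors suffice. This replacement preserves the values on the sample and the path norm, and leaves at most $2(n+1)^L$ hidden units. Normalized networks of this size form a compact family, so the minimum path norm is attained among them.

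For part 2, let $\epsilon=C_0\ln^2n/\sqrt n$ with $C_0\ge1$. Take the target and the distribution from part 1 of Theorem 3.5 with $B=1$. The dimension satisfies $\ln(2d+2)=O_L(\ln n)$, uniformly in $C_0$.

Draw $n$ examples labelled by the target. By Lemmas A.3 and A.4, with probability at least $1/2$ every interpolant of depth at most $L$ and path norm at most one has squared error at most $C_L\ln^4n/n$. Fix such a sample, with $C_0^2\ge C_L$.

The target itself interpolates, so every minimum-norm interpolant has path norm at most one. It is therefore an $\epsilon$-approximant, and by Theorem 3.5 its size is $\Omega_L(\epsilon^{-2L})=\Omega_L\big((n/\ln^4n)^L\big)$. ∎
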